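# Acceptance preorders, complete extensions and the worst-case size of a representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An acceptance preorder is a comparison of events whose accepted beliefs are deductively closed in every context. Dubois, Fargier and Prade showed that, on a finite set of states, it is an intersection of complete acceptance preorders. We prove that on $n$ states $(1+o(1))\,2^n/\sqrt{2\pi n}$ complete ones always suffice, each preserving all strict comparisons, and that asymptotically this many can be necessary. The same expression gives the largest convex dimension of a convex geometry on $n$ points. We also characterize the complete acceptance preorders on a finite set, a problem left open by these authors.

## 1. INTRODUCTION

An agent who accepts a proposition whenever it is more plausible than its negation need not hold deductively closed beliefs. Dubois, Fargier and Prade (1998) isolated the confidence relations for which closure holds in every context, and called them acceptance preorders. Their Theorem 1 shows that these relations obey the rules of preferential inference (Kraus, Lehmann and Magidor 1990), reflexivity aside. Their Theorem 2, whose proof is sketched, represents each of them by a family of complete acceptance preorders, hence by numerical set functions. Two questions remain:

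- What do the complete acceptance preorders look like?
- How many of them does a representation need?

The first is left open in their conclusion. On the second they remark that the family may be costly. Keeping one member for each pair of events only gives the bound $4^n$.

This paper answers the first question, and settles the second asymptotically in the worst case. Put $w(n)=\binom{n}{\lfloor n/2\rfloor}$. On $n\ge2$ states, the worst-case size of a smallest representing family lies between $2w(n-2)$ and $w(n)$, and it equals
$$\left(\tfrac12+o(1)\right)w(n)=(1+o(1))\frac{2^n}{\sqrt{2\pi n}}.$$

The closest earlier results concern the accepted beliefs alone, that is, strict comparisons of *disjoint* events. These can be generated by families of rankings of states (Friedman and Halpern 1996; Benferhat, Dubois and Prade 1997; Dubois, Fargier and Prade 2004). The same families generate path-independent choice functions (Aizerman and Malishevski 1981) and convex geometries (Edelman and Jamison 1985); see Marti and Pinosio (2020) for the link with nonmonotonic inference. Smallest families are studied by Kopylov (2019) and, for capacity-filling choice rules, by Doğan, Doğan and Yıldız (2021).

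The least number of linear orders generating a convex geometry is its convex dimension. Edelman and Jamison express it as the width of a family of sets, so it is at most $w(n)$ by Sperner's theorem. Examples of Knauer and Trotter (2023) need $w(n-1)$ orders. To our knowledge, this factor of two had not been closed even for disjoint events. Our main contribution is the upper bound, which closes it while representing *all* comparisons of events, equivalences included.

Section 2 recalls the definitions. Section 3 characterizes complete acceptance preorders. Section 4 contains the counting argument, and Section 5 derives the representation theorem from it.

## 2. BACKGROUND

### 2.1 CONFIDENCE RELATIONS

Events are subsets of a set $S$ of $n$ states, and we write $x$ for $\{x\}$. A *confidence relation* is a transitive relation $\ge$ on events such that $A\supseteq B$ implies $A\ge B$. Its strict and symmetric parts are $>$ and $\equiv$. It is *regular* if $A>\emptyset$ for every $A\ne\emptyset$.

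**Definition 1.** *An acceptance preorder is a confidence relation such that, for pairwise disjoint $A,B,C$,*
$$A\cup B>C\ \text{ and }\ A\cup C>B\ \Longrightarrow\ A>B\cup C.\tag{Ac}$$

Axiom Ac holds trivially when one of the three events is empty.

A relation $\ge'$ *agrees* with $\ge$ if $A\ge B$ implies $A\ge'B$ and $A>B$ implies $A>'B$. A family of relations *represents* $\ge$ if its intersection is $\ge$.

### 2.2 ACCEPTED BELIEFS AND KERNELS

An event $A$ is accepted in context $C$ if $C\cap A>C\setminus A$. The *kernel* of $C$ is
$$K(C)=\{x\in C:\ \text{not } (C\setminus x>x)\}.$$
The next statement is essentially Proposition 3 of Dubois, Fargier and Prade (1998).

**Proposition 1.** *For an acceptance preorder and $\emptyset\neq Y\subseteq C$, we have $C\setminus Y>Y$ iff $Y\cap K(C)=\emptyset$.*

**Proof.** If $C\setminus Y>Y$, monotonicity gives $C\setminus y>y$ for each $y\in Y$. For the converse use induction on $|Y|$, the case $|Y|=1$ being the definition. Write $Y=Y'\cup y$ with $y\notin Y'$, and put $A=C\setminus Y$. Then $A\cup y>Y'$ by induction, and $A\cup Y'>y$. Axiom Ac gives $A>Y$. ∎

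So if $C>\emptyset$, the events accepted in context $C$ are the supersets of $K(C)$. Taking $Y=C$ shows that nonempty events have nonempty kernels. Taking $C=A\cup Y$ gives, for nonempty $Y$ disjoint from $A$,
$$A>y\ \text{ for all }y\in Y\ \Longrightarrow\ A>Y.\tag{NEG}$$

### 2.3 CHAINS OF EVENTS

Dilworth's theorem (1950) states that a finite partially ordered set can be partitioned into as many chains as its largest antichain has elements. With Sperner's theorem, it partitions the subsets of an $m$-set into $w(m)$ chains under inclusion.

The ratio $p(m)=w(m)/2^m$ is at most $1/2$ for $m\ge1$, and $p(m)\sim\sqrt{2/(\pi m)}$. Hence $w(m-k)/w(m)\to2^{-k}$ for fixed $k$. Moreover,
$$\max_{1\le \ell<m}w(\ell)\,w(m-\ell)\le\left(\tfrac12+o(1)\right)w(m).\tag{1}$$
Indeed, for $\ell\le\sqrt m$ we have $p(\ell)\le1/2$ and $p(m-\ell)/p(m)\to1$ uniformly. For $\sqrt m<\ell\le m/2$, $p(\ell)$ tends to $0$ and $p(m-\ell)/p(m)$ is bounded. The other values follow by symmetry.

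## 3. THE STRUCTURE OF ACCEPTANCE PREORDERS

Let $\ge$ be an acceptance preorder, complete or not. A state is *tied* if it is equivalent to another state. A *tie class* is an equivalence class of states with at least two elements.

**Proposition 2.** *(i) If $x\equiv Y$ for a nonempty event $Y$ not containing $x$, then $x$ is tied. (ii) A tied state is comparable with every state.*

**Proof.** (i) We have $x\ge y$ for all $y\in Y$. By NEG these comparisons are not all strict.

(ii) Let $x,y,z$ be distinct with $x\equiv y$. Then $z\cup x\ge y$ and $z\cup y\ge x$. If both comparisons are strict, Ac gives $z>x\cup y\ge x$. Otherwise one of them is an equivalence, and $x\ge z$. ∎

The argument for (ii) is a variant of the one used for Proposition 5 of Dubois, Fargier and Prade (1998).

The tie classes are thus linearly ordered, and each untied state is strictly above or strictly below each of them. Group together the untied states that have the same position relative to all tie classes. These groups and the tie classes are the *blocks* $S_1,\dots,S_k$. We number them so that each state is strictly above all states of later blocks.

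For an ordered partition $(S_1,\dots,S_k)$, put $W_i=S_i\cup\dots\cup S_k$. The *rank* of a nonempty event is the least $i$ such that it meets $S_i$. For the blocks, NEG gives $s>W_{i+1}$ whenever $s\in S_i$ and $i<k$. So each event of rank $i$ is strictly above all events of later rank.

**Proposition 3.** *Let $S_i$ be a tie class, $s\in S_i$ and $D_i=K(S_i)$. Then $|D_i|\ge2$, and $D_i>s$ if $D_i\ne S_i$. Every event of rank $i$ that does not include $D_i$ is equivalent to $s$.*

**Proof.** If $D_i\ne S_i$, Proposition 1 gives $D_i>S_i\setminus D_i\ge s$, so $D_i$ is not a singleton. Hence $|D_i|\ge2$ in all cases.

Let $x\in D_i$. No state of $W_i\setminus S_i$ is in $K(W_i)$. If $x\notin K(W_i)$ as well, Proposition 1 would give $S_i\setminus x>(W_i\setminus S_i)\cup x\ge x$, contradicting $x\in K(S_i)$. So $W_i\setminus x>x$ fails. Since $x$ is tied, $W_i\setminus x\ge x$, and thus $W_i\setminus x\equiv s$. An event $A$ of rank $i$ that omits $x$ therefore satisfies $s\equiv W_i\setminus x\ge A\ge s$. ∎

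### 3.1 COMPLETE ACCEPTANCE PREORDERS

**Theorem 1.** *A complete confidence relation on a finite set $S$ is an acceptance preorder iff there are an ordered partition $(S_1,\dots,S_k)$ of $S$ and nonempty sets $D_i\subseteq S_i$ such that, for all $i$ and $s\in S_i$:*

- *(C1) the states of $S_i$ are equivalent, and $s>W_{i+1}$ if $i<k$;*
- *(C2) every event of rank $i$ that does not include $D_i$ is equivalent to $s$;*
- *(C3) $D_i>s$ if $D_i\ne S_i$.*

**Proof.** For necessity, split the untied blocks into singletons, which completeness orders strictly. Put $D_i=S_i$ for these singletons, and apply NEG and Proposition 3.

For sufficiency, let $A,B,C$ be nonempty and disjoint, with $A\cup B>C$ and $A\cup C>B$. Let $i$ be the rank of their union, and $s\in S_i$. If neither $B$ nor $C$ meets $S_i$, then $A>B\cup C$ by C1.

Otherwise, say $B$ meets $S_i$. Then $A\cup C>s$, so $D_i\subseteq A\cup C$ by C1 and C2. If $C$ meets $S_i$, we likewise get $D_i\subseteq A\cup B$. In either case $D_i\subseteq A$. As $B$ meets $S_i$, we have $D_i\ne S_i$. Now C3 and C2 give $A\ge D_i>s\equiv B\cup C$. ∎

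Subject to monotonicity and C3, the events of rank $i$ that include $D_i$ may thus be ordered arbitrarily.

### 3.2 RELATIONS WITH SYSTEM P

Theorem 1 determines which preferential inferences come from a single numerical function.

**Corollary 1.** *The kernel maps of regular complete acceptance preorders are exactly the following. Choose an ordered partition and sets $D_i\subseteq S_i$ with $|D_i|\ge\min(2,|S_i|)$. For $C$ of rank $i$, put*
$$K(C)=\begin{cases}D_i&\text{if }D_i\subseteq C,\\ C\cap S_i&\text{otherwise.}\end{cases}$$

**Proof.** By C1, $K(C)\subseteq S_i$. By C1–C3, a state $s\in C\cap S_i$ satisfies $C\setminus s>s$ iff $D_i\subseteq C\setminus s$. This gives the formula, and the size condition follows from C1 and C3.

Conversely, give $\emptyset$ the value $0$. Give an event of rank $i$ the value $2(k-i)+2$ if it includes $D_i$, and $2(k-i)+1$ otherwise. This monotone function satisfies C1–C3. ∎

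## 4. REVERSING MANY PAIRS OF EVENTS AT ONCE

Whenever $A\ge B$ fails, some member of a representing family must put $B$ strictly above $A$. We now group these requirements so that one member can meet a whole group. In this section $\ge$ is any confidence relation on the subsets of a finite set $X$. Axiom Ac is not used.

### 4.1 PEELINGS AND BATCHES

A state $x\in Y$ is *exposed in $Y$* if $Y\setminus x\ge x$ fails. Monotonicity gives two facts about such a state:

- (E1) $x$ is exposed in every subset of $Y$ that contains it.
- (E2) If $A,B\subseteq Y$, $A\ge B$ and $x\in B$, then $x\in A$.

A set of pairs $(A,B)$ is *reversible* if some real function $h$ on events, nondecreasing for $\ge$, has $h(B)>h(A)$ for all these pairs. This notion, and part (i) below, are classical in the dimension theory of orders (Dilworth 1950; Trotter 1992).

**Proposition 4.** *Consider a set of pairs $(A,B)$ for which $A\ge B$ fails.*

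*(i) It is reversible if the events $A$, or the events $B$, form a chain under inclusion.*

*(ii) Let $U$ consist of states exposed in $X$, and suppose $A\cap U=B\cap U$ for all the pairs. If the pairs with $A\cap U=V$ form a reversible set for each $V\subseteq U$, the whole set is reversible.*

**Proof.** (i) If the events $A$ form a chain, let $h(Y)$ count its members $C$ for which $C\ge Y$ fails. If the events $B$ form a chain, let $h(Y)$ count its members $C$ with $Y\ge C$. In both cases $h$ is nondecreasing, and every member counted for $A$ is counted for $B$. One further member, respectively $A$ or $B$, is counted for $B$ only.

(ii) Take witnesses $h_V$ with values in $[0,1)$. The function $h(Y)=|Y\cap U|+h_{Y\cap U}(Y)$ is nondecreasing by E2 and reverses every pair. ∎

**Definition 2.** *A frame consists of $(X,\ge)$ and a set $H\subseteq X$ of held states. We put $E=X\setminus H$, and call $m=|E|$ the size of the frame.*

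- *A peeling is a sequence $y_1,y_2,\dots$ of distinct states of $E$ such that each $y_i$ is exposed in $X\setminus\{y_1,\dots,y_{i-1}\}$.*
- *A peeling serves $(A,B)$ if it meets $A\cup B$ and its first term in $A\cup B$, called the leader, belongs to $B$.*
- *A request is a pair $(A,B)$, served by some peeling, such that $A\ge B$ fails and $H\subseteq A\setminus B$.*
- *A batch is a set of requests served by a common peeling such that, for each $x$, the requests with leader $x$ and $x\in A$ form a reversible set.*
- *The cost of a set of requests is the least number of batches covering it. The cost of a frame is that of all its requests, and $\kappa(m)$ is the largest cost of a frame of size $m$.*

Held states are needed only for the recursion of Section 4.3. Peelings are the shelling sequences of an antimatroid (Korte, Lovász and Schrader 1991). The only property of them that we use follows from E1:

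- (P) Appending to a peeling, in order, those terms of another peeling that it lacks yields a peeling.

Let $T$ be the set of states of $E$ exposed in $X$, and $t=|T|$. If $t=0$ there are no requests. For $x\in T$, the one-term peeling $(x)$ shows that a reversible set of requests with $x\in B$ is a batch. So is the set of all requests with $x\in B\setminus A$.

**Proposition 5.** *$\kappa(m)\le w(m)$.*

**Proof.** For each request choose a serving peeling, cut it just after its leader $x$, and put $Z=(A\cap E)\setminus x$. This peeling avoids $Z$. It suffices to show that the requests whose sets $Z$ lie in a chain $Z_1\supset Z_2\supset\cdots$ form a batch.

Start with the empty peeling. At stage $i$, prolong it as long as possible by states outside $Z_i$. The result avoids $Z_i$, and by P it contains all terms of every peeling that avoids $Z_i$. So the final peeling lists the state $x$ of each request before any state of its set $Z$. The new leader is therefore $x$, or an earlier state of $B\setminus A$.

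The requests with a given new leader $y\in A$ all have $A=H\cup Z_i\cup y$ for some $i$. They form a reversible set by Proposition 4(i). ∎

The next two subsections halve this bound.

### 4.2 FRAMES WITH MANY EXPOSED STATES

**Proposition 6.** *For every $\varepsilon>0$ there is $\tau$ such that, for all large enough $m$, every frame of size $m$ with $t\ge\tau$ has cost at most $(\frac12+\varepsilon)w(m)$.*

**Proof.** *Step 1: requests with $B\cap T\neq\emptyset$.* Fix $T_0\subseteq T$ of size $\tau$. Let $\beta$ count its subsets of size at most $0.45\tau$. By Hoeffding's inequality, $\beta\le2^\tau\exp(-\tau/200)$. Partition the subsets of $E\setminus T_0$ into $w(m-\tau)$ chains.

Group the requests with $|B\cap T_0|\le0.45\tau$ according to $B\cap T_0$ and the chain containing $B\setminus T_0$. In each group the events $B$ form a chain, whose least member meets $T$. So each group is a batch, and there are at most $\beta w(m-\tau)$ groups.

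Another $\tau$ batches cover the requests for which $B\setminus A$ meets $T_0$. Those left have $B\cap T_0\subseteq A\cap T_0$ and $|B\cap T_0|>0.45\tau$, and are of two kinds.

- Those with $|A\cap T_0|\ge0.55\tau$ are covered by $\beta w(m-\tau)$ reversible sets, by Proposition 4(i).
- For the others, $V=(A\setminus B)\cap T_0$ has size below $0.1\tau$, so it takes at most $\beta$ values. Fix $V$ and put $U=T_0\setminus V$. Then $A\cap U=B\cap U$, and this set determines $A\cap T_0$. By both parts of Proposition 4, $w(m-\tau)$ reversible sets suffice for this $V$.

Each of these reversible sets splits into at most $\tau$ batches, according to a state of $B\cap T_0$. The total cost in this step is at most
$$\tau+(2\tau+1)\,\beta\,w(m-\tau).$$
This is below $\frac\varepsilon2w(m)$ if first $\tau$ and then $m$ are large enough.

*Step 2: requests with $B\cap T=\emptyset$.* Call $F$ *peelable* if it is the set of terms of a peeling. Let $\Gamma(F)$ be the set of states of $E\setminus F$ exposed in $X\setminus F$. Let $N(F)$ be the set of states outside $F$ that belong to $\Gamma(F_0)$ for some peelable $F_0\subsetneq F$. By E1, $N(F)\subseteq\Gamma(F)$.

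Fix a numbering of $E$. A *node* is a pair $(F,x)$ with $F$ nonempty and peelable, and $x\in\Gamma(F)\setminus N(F)$. Associate with it
$$G=N(F)\cup\{y\in\Gamma(F):y\text{ is numbered before }x\},\qquad R=E\setminus(F\cup G\cup x).$$
Partition the subsets of $R$ into $w(|R|)$ chains. A *task* is a node together with one of its chains.

Given a request, choose an inclusion-minimal peelable $F$ that is disjoint from $A\cup B$ and has $\Gamma(F)\cap B\ne\emptyset$. Such sets exist because the request is served. They are nonempty because $\Gamma(\emptyset)=T$. By minimality, $B$ avoids $N(F)$. Let $x$ be the first state of $\Gamma(F)\cap B$ in the numbering. Then $(F,x)$ is a node and $B\setminus x\subseteq R$. Assign the request to the task at this node whose chain contains $B\setminus x$. The requests of one task form a reversible set by Proposition 4(i).

Say that a task at $(F,x)$ precedes a task at $(F',x')$ if $F\cup x\subseteq F'$. This is a strict partial order. For a chain of tasks, P gives a peeling that lists $F_1$, then $x_1$, then the rest of $F_2$, then $x_2$, and so on. It serves the requests of the $i$th task with leader $x_i$, and these leaders are distinct. Hence a chain of tasks yields a batch.

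By Dilworth's theorem, the cost in this step is at most the size of some antichain of tasks. If $\mathcal N$ is the set of nodes of this antichain, the cost is at most
$$\sum_{(F,x)\in\mathcal N}w(|R|).\tag{2}$$

*Step 3: bounding (2).* We use a random ordering, in the manner of Bollobás (1965) and Lubell (1966). Let the states of $E$ arrive in uniformly random order. A node *succeeds* if

- all of $F$ arrives before all of $G$, and
- in case $R\ne\emptyset$, $x$ arrives before the last state of $F$.

Two distinct nodes $(F,x)$ and $(F',x')$ of $\mathcal N$ cannot both succeed. Up to symmetry there are three cases.

1. *Neither of $F,F'$ includes the other.* Take the first term outside $F$ in a peeling of $F'$. Its predecessors form a peelable proper subset of $F$, so it lies in $F'\cap N(F)\subseteq F'\cap G$. Likewise some state lies in $F\cap G'$. Each of these two states would have to arrive before the other.
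2. *$F=F'$, and $x$ is numbered before $x'$.* Then $x\in G'$ and $x'\in R$.
3. *$F\subsetneq F'$.* The antichain condition gives $x\notin F'$, so $x\in N(F')\subseteq G'$. Also $x'\notin F'\cup N(F')$, so $x'\notin F\cup\Gamma(F)$ and $x'\in R$.

In cases 2 and 3, $R\neq\emptyset$. So $x$ would have to arrive before the last state of $F$ and after all of $F'\supseteq F$, which is impossible. The success probabilities $\pi(F,x)$ of the nodes of $\mathcal N$ therefore sum to at most $1$.

Put $f=|F|$ and $\ell=m-|R|$. Since $T\subseteq F\cup N(F)$, we have $\ell\ge\tau$. If $R=\emptyset$, then
$$\frac{w(|R|)}{\pi(F,x)}=\binom{m-1}{f}\le w(1)\,w(m-1).$$
If $R\ne\emptyset$, success means that $F\cup x$ arrives before $G$ and that $x$ is not last in $F\cup x$. Hence
$$\frac{w(|R|)}{\pi(F,x)}=\Big(1+\frac1f\Big)\binom{\ell}{f+1}w(m-\ell)\le\Big(1+\frac\varepsilon2\Big)w(\ell)\,w(m-\ell).$$
The inequality is immediate for $f\ge2/\varepsilon$. For smaller $f$ it holds once $\tau$ is large, because $\binom{\ell}{f+1}$ is then bounded by a fixed polynomial in $\ell$.

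By (1), the sum (2) is at most $(1+\frac\varepsilon2)(\frac12+o(1))w(m)$. Adding the cost of Step 1 proves the proposition. ∎

### 4.3 FRAMES WITH FEW EXPOSED STATES

For $x\in T$ and $H'\subseteq T\setminus x$, the *subframe* $(x,H')$ has ground set $X\setminus x$ and held set $H\cup H'$. It has two properties.

- (S1) Every request with $x\notin A\cup B$ and $H'\subseteq A\setminus B$ is a request of the subframe.
- (S2) If such requests form a batch of the subframe, their union with any reversible set of requests having $x\in B$ is a batch of the frame.

For S1, a serving peeling cut just after its leader avoids $H'$. By E1, deleting $x$ from it gives a peeling of the subframe. For S2, put $x$ in front of the peeling of the batch. The reversing functions of the subframe extend to $X$ by giving all events containing $x$ one large value, as E2 permits.

Write $T=\{x_1,\dots,x_t\}$. The requests with some $x_j\in B\setminus A$ cost at most $t$. Give every other request a *word* of length $t$, whose $j$th letter is
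$$0\ \text{ if }x_j\notin A\cup B,\qquad 1\ \text{ if }x_j\in A\cap B,\qquad \Delta\ \text{ if }x_j\in A\setminus B.$$
The word $\Delta^t$ never occurs, since the first term of a serving peeling is in $T$ and not in $A\setminus B$.

Suppose $t=1$. The requests with word $1$ are covered by $w(m-1)$ reversible sets. Those with word $0$ are covered by $w(m-1)$ batches of the subframe $(x_1,\emptyset)$, by Proposition 5. Pairing them by S2 shows that
$$\text{a frame with }t=1\text{ has cost at most }1+w(m-1).\tag{3}$$

For $t\ge2$, define sets of requests $\mathcal Q_j$, their subframes and weights $\lambda_j$ as follows.

| | Words of $\mathcal Q_j$ | Subframe | Its size | $\lambda_j$ |
|---|---|---|---|---|
| $j<t$ | those beginning with $\Delta^{j-1}0$ | $(x_j,\{x_1,\dots,x_{j-1}\})$ | $m-j$ | $2^{-j}$ |
| $j=t$ | $\Delta^{t-2}\Delta0$ and $\Delta^{t-2}10$ | $(x_t,\{x_1,\dots,x_{t-2}\})$ | $m-t+1$ | $2^{1-t}$ |

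The weights sum to $1$.

**Proposition 7.** *Let $t\ge2$, let $\mathcal P$ be a set of requests, and let $c_j$ be the cost of $\mathcal P\cap\mathcal Q_j$ in its subframe. The cost of $\mathcal P$ is at most*
$$t+\sum_{j=1}^t\max(r_j,c_j),$$
*where $r_j$ depends only on $m,t,j$, and $r_j/w(m)\to\lambda_j/2$ for fixed $t$.*

**Proof.** The words not covered by the $\mathcal Q_j$ are those whose first letter other than $\Delta$ is $1$, except $\Delta^{t-2}10$. We cover their requests by $r_1+\dots+r_t$ reversible sets, of which $r_j$ consist of requests with $x_j\in B$. Pairing these $r_j$ sets with the $c_j$ batches by S2 then gives the bound.

We use patterns containing three kinds of wildcard:
$$\mathsf a=\{\Delta,1\},\qquad \mathsf b=\{0,\Delta\},\qquad \mathsf e=\{0,1\}.$$
They say, respectively, that the state is in $A$, that it is not in $B$, and that $A$ and $B$ agree on it.

Consider a pattern for the first $k$ letters that does not use both $\mathsf a$ and $\mathsf b$. Once the letters at its $\mathsf e$-positions are known, it determines the trace of $A$, or that of $B$, on $\{x_1,\dots,x_k\}$. By both parts of Proposition 4, the matching requests are covered by $w(m-k)$ reversible sets. This remains true if the choice between $\mathsf a$ and $\mathsf b$ depends on the letters at the $\mathsf e$-positions.

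*Words beginning with $\Delta^{j-1}1$, where $j\le t-4$.* We cover all possibilities for the next four letters with eight patterns. Number these four positions modulo 4. Two of the patterns are $\mathsf{aaaa}$ and $\mathsf{bbbb}$. For each of the six pairs of positions, take a pattern with $\mathsf e$ at both. Its other two positions carry

- $\mathsf{aa}$ if both $\mathsf e$-letters are $0$;
- $\mathsf{bb}$ if both $\mathsf e$-letters are $1$;
- in the case of a $1$ at position $u$ and a $0$ at position $v$, $\mathsf{bb}$ if $v=u+1$ and $\mathsf{aa}$ otherwise.

A four-letter word without $0$ or without $1$ matches one of the first two patterns. If some letter occurs exactly twice, proceed as follows. For two $0$'s or two $1$'s, use their positions as the $\mathsf e$-positions. For two $\Delta$'s, use the other two positions.

What remains is three $0$'s with a $1$ at some $u$, or three $1$'s with a $0$ at some $v$. These match the patterns with $\mathsf e$-positions $\{u,u+1\}$ and $\{v,v+1\}$ respectively. So we may take $r_j=8w(m-j-4)$.

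*The other words.* For $t\ge4$ they begin with $\Delta^{t-4}$, and we cover their last four letters as follows.

| State in $B$ | Patterns | $r_j$ |
|---|---|---|
| $x_{t-3}$ | $1\mathsf{bbb},\ \ 11\mathsf{bb},\ \ 10\mathsf{aa},\ \ 1\mathsf{bee}$ | $4w(m-t)$ |
| $x_{t-2}$ | $\Delta1\mathsf{bb},\ \ \mathsf a1\mathsf{ee}$ | $2w(m-t)$ |
| $x_{t-1}$ | $\mathsf{aa}1\mathsf a$ | $w(m-t)$ |
| $x_t$ | $\mathsf{aaa}1$ | $w(m-t)$ |

To check the covering, split the four letters into two halves.

- If the second half matches $\mathsf{bb}$, the first is $10$, $1\Delta$, $11$ or $\Delta1$. Use $1\mathsf{bbb}$, $11\mathsf{bb}$ or $\Delta1\mathsf{bb}$.
- If the second half is $1\Delta$, $\Delta1$ or $11$, the first matches $\mathsf{aa}$ or is $10$. Use $\mathsf{aa}1\mathsf a$, $\mathsf{aaa}1$ or $10\mathsf{aa}$.
- If the second half is $01$ or $10$, the first is $\Delta1$, $11$, $10$ or $1\Delta$. Use $\mathsf a1\mathsf{ee}$ or $1\mathsf{bee}$.

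For $t=2$ or $3$, pad the word on the left with $\Delta$'s. Only the last $t$ rows can then match, and we keep the last $t$ letters of their patterns. In every case $r_j/w(m)\to\lambda_j/2$. ∎

**Proposition 8.** *$\kappa(m)\le(\frac12+o(1))\,w(m)$.*

**Proof.** Let $c=\limsup\kappa(m)/w(m)$, which is at most $1$ by Proposition 5. Suppose $c>\frac12$. Choose $\varepsilon>0$ with $\frac12+\varepsilon<c$, and take $\tau$ from Proposition 6. By that proposition and (3), frames with $t\le1$ or $t\ge\tau$ cost at most $(\frac12+\varepsilon)w(m)$ for large $m$.

For the finitely many other values of $t$, we have $\lambda_t\ge2^{-\tau}$. The sizes of the subframes also give, uniformly over frames,
$$\max(r_j,c_j)\le(\lambda_jc+o(1))\,w(m).$$
We improve the term $j=t$ in two stages.

Let $\kappa'(m)$ be the largest cost, over frames of size $m$ and states $y\in T$, of the set of requests with $y\in A$. To bound it, number $T$ so that $x_t=y$. None of these requests is in $\mathcal Q_t$, so the last term in Proposition 7 is $r_t$. Hence
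$$\limsup\frac{\kappa'(m)}{w(m)}\le c':=\max\Big\{\tfrac12+\varepsilon,\ c-2^{-\tau}\big(c-\tfrac12\big)\Big\}<c.$$

Now take all the requests of a frame with $2\le t<\tau$. Every request of $\mathcal Q_t$ has $x_{t-1}\in A$, and in its subframe $x_{t-1}$ is exposed and not held. So $c_t\le\kappa'(m-t+1)$, and the last term is at most $(\lambda_tc'+o(1))w(m)$. Therefore
$$c\le\max\Big\{\tfrac12+\varepsilon,\ c-2^{-\tau}(c-c')\Big\}<c,$$
a contradiction. ∎

## 5. THE SIZE OF REPRESENTATIONS

Let $d(n)$ be the least number such that every acceptance preorder on $n$ states is represented by at most $d(n)$ complete acceptance preorders that agree with it.

**Theorem 2.** *For every $n\ge2$,*
$$2\,w(n-2)\le d(n)\le w(n),$$
*and, as $n\to\infty$,*
$$d(n)=(1+o(1))\,\frac{2^n}{\sqrt{2\pi n}}.$$
*The same statements hold if agreement is not required.*

**Proof.** We show that $\max\{w(n-1),\kappa(n)\}$ agreeing members suffice, and that $2w(n-2)$ members may be needed even without agreement. Propositions 5 and 8 then give all the claims, because $w(n-1)\sim2w(n-2)\sim\frac12w(n)\sim2^n/\sqrt{2\pi n}$.

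*Reduction to the regular case.* If some nonempty events are equivalent to $\emptyset$, move $\emptyset$ strictly below them. This does not affect Ac. In any agreeing preorder these events form the lowest class of nonempty events, so $\emptyset$ can be merged with them again at the end. We may thus assume that $\ge$ is regular.

Incomparable events then have the same rank with respect to the blocks of Section 3. For each rank $i$ we build a nonempty family of agreeing complete preorders on the events of that rank. For every incomparable pair $(A,B)$, some member will put $B$ strictly above $A$.

Let $\nu(Y)$ count the events $Y'$ with $Y\ge Y'$. If $h$ is nondecreasing for $\ge$, comparing events first by $h$ and then by $\nu$ agrees with $\ge$.

*Tie classes.* By Proposition 3, an event of rank $i$ that does not include $D_i$ is below or equivalent to all events of that rank. So incomparable events include $D_i$, where $|D_i|\ge2$. By Proposition 4(i), $w(n-2)$ reversible sets cover the incomparable pairs. Each of them gives one member.

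*Untied blocks.* Use the frame on $W_i$ with no held state. Let $Y\subseteq W_i$ meet $S_i$. States of later blocks are neither exposed in $Y$ nor in $K(Y)$. For $x\in Y\cap S_i$, the equivalence $Y\setminus x\equiv x$ is excluded by regularity and Proposition 2(i). So the states exposed in $Y$ are exactly those of $K(Y)$, a nonempty subset of $S_i$. In particular, every peeling can be prolonged or cut so as to list exactly $S_i$.

Every pair $(A,B)$ of rank $i$ for which $A\ge B$ fails is a request. To see this, peel as long as possible outside $A\cup B$, and let $Y$ be the set of remaining states. Then $K(Y)\subseteq A\cup B$. If $K(Y)$ avoided $B$, Proposition 1 would give
$$A\ge K(Y)>Y\setminus K(Y)\ge B,$$
contrary to the assumption. So a state of $B$ can be peeled next.

Cover the requests by at most $\kappa(|W_i|)$ batches. For each batch, adjust its peeling to list $S_i$. Let $h_x$ reverse its requests with leader $x$ and $x\in A$. The *level* of an event of rank $i$ is its first state in this list. Compare events first by level, earlier being higher. Within level $x$, compare them by $h_x$ and then by $\nu$.

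By E2 this preorder agrees with $\ge$. Take a request of rank $i$ in the batch, with leader $x$. Then $B$ has level $x$. Either $A$ has a later level, or it has level $x$ and $h_x(B)>h_x(A)$. In both cases $B$ is strictly above $A$.

*Assembling the members.* Each of these families has at most $\max\{w(n-1),\kappa(n)\}$ members, by Proposition 5. Repeat members to make the families equally large. For each index, stack the corresponding members in order of rank, with $\emptyset$ at the bottom.

The resulting complete preorders agree with $\ge$, and together they represent it. Each satisfies C1–C3 once the untied blocks are split into singletons along the chosen peelings. For the tie classes, these conditions are inherited from $\ge$ by agreement. By Theorem 1, each member is an acceptance preorder.

*Lower bound.* Write $S=M\cup\{z_1,z_2\}$ with $|M|=n-2$, and let $q=\lfloor(n-2)/2\rfloor$. Put $\mathrm{cl}(A)=A\cup\{z_1,z_2\}$ if $|A\cap M|>q$, and $\mathrm{cl}(A)=A$ otherwise. Define $A\ge B$ iff $B\subseteq\mathrm{cl}(A)$. Since $\mathrm{cl}$ is a closure operator, this is a confidence relation. For nonempty disjoint events, the premises of Ac force $B\cup C=\{z_1,z_2\}$ and $|A\cap M|>q$. Hence $A>B\cup C$, and Ac holds.

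Take any family of complete acceptance preorders representing $\ge$. For each $q$-subset $Y$ of $M$ and each $i\in\{1,2\}$, some member $\ge'$ has $z_i>'Y\cup z_{3-i}$. One member cannot do this for both values of $i$. Nor can it do so for one $i$ and distinct sets $Y,Y'$, since NEG would give $z_i>'Y\cup Y'$ whereas $Y\cup Y'\ge z_i$. So the family has at least $2w(n-2)$ members. ∎

The last example is represented by just $n$ complete *confidence* relations, given by the indicator functions of $s\in\mathrm{cl}(A)$ for $s\in S$. Requiring deductive closure of each member can thus increase the size exponentially.

We finally return to accepted beliefs alone. For a nonempty set $\Sigma$ of linear orders on $S$, let $K_\Sigma(C)$ be the set of states that come first in $C$ for some order of $\Sigma$. These maps are the kernels of the preferential inferences in which no nonempty context entails a contradiction. They are also the nonempty-valued path-independent choice functions, and the extreme-point maps of convex geometries. The least size of a set of orders generating the map is the convex dimension.

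**Corollary 2.** *On $n$ states, every map $K_\Sigma$ is generated by at most $(1+o(1))\,2^n/\sqrt{2\pi n}$ linear orders. For $n\ge2$, some such map needs at least $2w(n-2)$, so the bound is asymptotically sharp.*

**Proof.** Let $A\ge B$ mean that $B=\emptyset$ or that, for every order of $\Sigma$, the first state of $A\cup B$ is in $A$. This is a regular confidence relation without tied states. For nonempty disjoint events, the premises of Ac say that the first state of $A\cup B\cup C$ is never in $B$ or $C$, so Ac holds. The kernel map is $K_\Sigma$, and $S$ is a single untied block.

Take the at most $\kappa(n)$ peelings listing $S$ from the preceding proof. By E1, the first state of $C$ in any of them belongs to $K(C)$. Conversely, if $x\in K(C)$ and $|C|\ge2$, then $(C\setminus x,x)$ is a request, so $x$ comes first in $C$ for one of them. Proposition 8 gives the upper bound.

For the lower bound, keep the notation of the last example. For each pair $(Y,i)$, put in $\Sigma$ an order listing $M\setminus Y$, then $z_i$, then $z_{3-i}$, then $Y$. Then $z_i\in K_\Sigma(Y\cup\{z_1,z_2\})$, while $z_i\notin K_\Sigma(Y\cup Y'\cup z_i)$ for distinct $q$-subsets $Y,Y'$. Every generating set thus needs a separate order for each pair $(Y,i)$. ∎

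## 6. SUMMARY AND CONCLUSIONS

On a finite set, a complete acceptance preorder is described by a ranking of states, one distinguished subset in each rank, and an essentially free monotone ordering of the events that include these subsets. Its accepted beliefs differ from those of a possibility measure only through the distinguished subsets.

Every acceptance preorder on $n$ states is represented by $(1+o(1))\,2^n/\sqrt{2\pi n}$ complete ones, and the constant cannot be lowered. The accepted beliefs alone can already require asymptotically this many linear orders. In the worst case, therefore, representing equivalences and comparisons of overlapping events adds nothing to the leading term. The exact value of $d(n)$ remains open.
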